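# Top-Down Sampling for Top-$k$ Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ Mallows model of Chierichetti, Dasgupta, Haddadan, Kumar, and Lattanzi is a distribution on ordered lists of $k$ out of $n$ elements. Their exact sampling theorem generates such a list in time $O(k^2 4^k+k^2\log n)$. We give a short proof of this theorem, consisting of one identity for the distance and one telescoping product. The proof gives the better bound $O(k^2+k\log n)$ for all values of the parameters. The same identity also yields an explicit normalizing constant and a sampler that runs in time $O(k\log n)$.

## 1 Introduction

Preferences are often reported as short lists. A critic names ten films, and a voter ranks three candidates. Neither says anything about the order of the remaining options, and a model for such data should not have to supply one.

For complete rankings, the standard model is that of Mallows [10], in which the probability of a permutation decays exponentially with its Kendall distance from a center. It is easy to sample, for instance by the repeated insertion model (RIM) [4]. Chierichetti et al. [1] defined an analogue in which both the center and the sample are top-$k$ lists. They proved that it can be sampled exactly in time $O(k^2 4^k+k^2\log n)$ [1, Theorem 2]. We regard this as their main theorem, and it is the subject of this paper.

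We know of two proofs, the original and a later one by Haddadan and Ahmadian [8]. Both first decide which elements of the center will appear in the sample. To do so they split the lists into exponentially many classes and compute the mass of each. They then need a second procedure to sample within a class.

**Our contributions.** We show that no classes are needed: the list can be written down from first entry to last. The distance to the center is a sum of costs, one per entry (Lemma 1), and the costs available at each step depend only on two counters. A two-term recurrence therefore supplies the probabilities for the next entry, and their product telescopes (Theorem 2). The whole argument is in Section 3.1 and Appendix A, and it uses no outside result.

The point is to charge nothing to the elements that the sample omits. We charge each inversion to the element that the *sample* ranks higher. The tied pairs of omitted central elements are exactly as numerous as the tied pairs of their replacements, so we let the replacements pay for both. The omitted set then never has to be chosen.

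Two further results are not needed for the proof. Section 3.2 replaces the recurrence by a formula and obtains time $O(k\log n)$. Section 3.3 concerns the other sampling result of [1], a relaxation time of $O(k^5\log k)$ for a Markov chain. We show that this bound cannot hold as stated, independently of $n$, for a chain with those moves that is reversible for the model. Its purpose, sampling without an exponential dependence on $k$, is met by Theorem 2. We do not consider the reconstruction results of [1].

**Related work.** The proof in [1] classifies a list by the central elements it contains, their positions, and their number of inversions. It examines nine kinds of pairs to show that the distance is constant on a class. It then counts permutations by inversions, draws a class, and traces back through the counting table.

The closest work is [8], which obtains time $O(k2^{\min\{k,n-k\}}+k\log n)$ and also covers a weighted model that we do not treat. There an inversion is charged to the element that the *center* ranks higher, so omitted elements carry a cost. The proof derives a formula for the mass of each subset of the center, draws a subset, and analyzes a conditional version of RIM. Our proof needs no mass formula, subset stage, or conditional sampler.

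Our tools are classical. Counting inversions position by position goes back, in ranking models, at least to Fligner and Verducci [6]. Collas and Irurozki [2] use such a decomposition to sample the first $k$ entries of a full Mallows permutation. That is a different distribution, since its center orders all $n$ elements and it has no penalty for ties. The number of tied pairs is computed in [1, 5], and turning a recurrence into a sampler is a standard method [12]. The ratio of $q$-factorials in Section 3.2 is known from rook theory [7, 11]; see also Diaconis and Lindroth [3].

## 2 Preliminaries

Let $n\ge2$, let $1\le k\le n$, and write $[n]=\{1,\dots,n\}$. A *top-$k$ list* is a sequence $\tau=(\tau(1),\dots,\tau(k))$ of distinct elements of $[n]$. It ranks its entries in this order and above all other elements, which it leaves mutually incomparable. The set of these lists is $T_{k,n}$.

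As in [1], we label the elements so that the center is $I_k=(1,\dots,k)$. We call the elements of $[k]$ *central* and the others *outer*. For $p\ge0$, the distance $K^{(p)}(\tau)$ from the center [5] is a sum over the unordered pairs of elements of $[k]\cup\{\tau(1),\dots,\tau(k)\}$. A pair contributes

- $1$ if $\tau$ and $I_k$ rank it in opposite orders (an *inversion*);
- $p$ if it is comparable in exactly one of $\tau$ and $I_k$ (a *tie*);
- $0$ otherwise.

Given $\beta>0$, put $q=e^{-\beta}$. The *top-$k$ Mallows model* $\mathcal M^{(p)}_{\beta,k,n}$ is the distribution
$$\Pr[\tau]=\frac{q^{K^{(p)}(\tau)}}{Z},\qquad Z=\sum_{\tau\in T_{k,n}}q^{K^{(p)}(\tau)}.$$
We write $\langle m\rangle=1+q+\dots+q^{m-1}$, with $\langle0\rangle=0$.

The parameters are real. As is implicit in [1], we count an operation on real numbers, or the toss of a coin with a given bias, as one step. The proofs are in the supplementary material that follows the references.

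## 3 Efficient sampling

### 3.1 Exact sampling from the top down

We build a list by appending one element at a time. A prefix has *type* $(a,b)$ if it contains $a$ central and $b$ outer elements. Such a prefix leaves $k-a$ central and $n-k-b$ outer elements *unused*.

**Definition 1** (Cost). *The cost of appending an unused element $x$ to a prefix of type $(a,b)$ is*
$$c=\begin{cases} r & \text{if $x$ is central and exactly $r$ unused elements are smaller than $x$},\\ k-a+2pb & \text{if $x$ is outer.}\end{cases}$$

These costs add up to the distance.

**Lemma 1.** *Let $\tau\in T_{k,n}$, and let $c_t$ be the cost of appending $\tau(t)$ to $(\tau(1),\dots,\tau(t-1))$. Then $K^{(p)}(\tau)=c_1+\dots+c_k$.*

For example, let $k=3$ and $\tau=(7,2,5)$. The costs are $3$, $1$, and $2+2p$. They account for six inversions and the two ties $\{5,7\}$ and $\{1,3\}$.

Whichever central elements are unused, their costs are $0,1,\dots,k-a-1$. This suggests a table indexed by types. For $a,b\ge0$ with $a+b\le k$ and $b\le n-k$, set $W(a,b)=1$ if $a+b=k$, and otherwise set
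$$W(a,b)=\langle k-a\rangle\,W(a+1,b)+(n-k-b)\,q^{k-a+2pb}\,W(a,b+1).\tag{1}$$
The second term is omitted when $b=n-k$. The first term is always present, so every entry is positive.

**Definition 2** (Sampler). *Start with the empty prefix and repeat the following $k$ times. Append an unused element, choosing $x$ with probability*
$$q^{\,\text{cost of }x}\cdot\frac{W(\text{type after appending }x)}{W(\text{current type})}.\tag{2}$$

**Theorem 2.** *For all $k\le n$, $\beta>0$, and $p\ge0$, the output of the sampler has distribution exactly $\mathcal M^{(p)}_{\beta,k,n}$. The running time, including the computation of $W$, is $O(k^2+k\log n)$, and in particular $O(k^24^k+k^2\log n)$.*

### 3.2 Exact sampling without a table

The table can be avoided by first drawing the number of outer entries. Let $\langle m\rangle!=\langle1\rangle\cdots\langle m\rangle$, with $\langle0\rangle!=1$. For $0\le j\le\min\{k,n-k\}$, let
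$$w_j=q^{j^2+pj(j-1)}\,\frac{(\langle k\rangle!)^2}{(\langle j\rangle!)^2\,\langle k-j\rangle!}\,\prod_{b=0}^{j-1}(n-k-b).$$

**Theorem 3.** *We have $Z=\sum_j w_j$, and $\mathcal M^{(p)}_{\beta,k,n}$ can be sampled exactly in total time $O(k\log n)$.*

### 3.3 A lower bound for the Markov chain

Consider the chain of [1, Definition 1] at a list with no central entry. Only its move $S_1$ can introduce one. That move proposes one of the $n-k$ unlisted elements uniformly at random, so it introduces a central element with probability at most $k/(n-k)$. This is a bottleneck whatever the acceptance probabilities are.

Let $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. Let $t_{\rm tv}$ be the time needed to reach total variation distance $1/4$ from the worst start.

**Theorem 4.** *Suppose $2k\le n\le e^{\beta k}$. Let $\mathcal C$ be an ergodic chain with stationary distribution $\mathcal M^{(p)}_{\beta,k,n}$. Suppose that from each list with no central entry, $\mathcal C$ introduces one with probability at most $k/(n-k)$. Then $t_{\rm tv}\ge (n-k)/(4k)$. If $\mathcal C$ is reversible, then also $t_{\rm rel}\ge(n-k)/(2k)$.*

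Fix $\beta$ and let $k$ grow. These bounds are $\Omega(k^6)$ for $n=k^7$, and they are exponential in $k$ for $n=\lfloor e^{\beta k}\rfloor$. Hence the detailed balance asserted in the proof of [1, Lemma 3] and the bound $t_{\rm rel}=O(k^5\log k)$ of [1, Theorem 6] cannot both hold for all $n$.

## 4 Conclusions

Once the whole distance is charged to the listed elements, exact sampling from the top-$k$ Mallows model requires only two counters. It would be interesting to see whether the same accounting simplifies the computation of choice probabilities in [8] or the analysis of center reconstruction.

# Supplementary material

## A Proofs for Section 3.1

### A.1 Proof of Lemma 1

*Proof.* An inversion consists of an entry $\tau(t)$ and a smaller central element that is still unused at step $t$. In the notation of Definition 1, step $t$ therefore accounts for $r$ inversions if $\tau(t)$ is central, and for $k-a$ inversions if it is outer.

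If $\tau$ contains $j$ outer elements, then it omits $j$ central elements. The ties are exactly the pairs within one of these two groups. They contribute $2p\binom j2=\sum_{b=0}^{j-1}2pb$, which is the remaining part of the costs. $\square$

### A.2 Proof of Theorem 2

*Proof.* By (1), the probabilities (2) sum to one. Each $\tau\in T_{k,n}$ arises from exactly one sequence of choices. Along this sequence the ratios in (2) telescope, and the last numerator is $1$. By Lemma 1,
$$\Pr[\text{output}=\tau]=\frac{q^{c_1+\dots+c_k}}{W(0,0)}=\frac{q^{K^{(p)}(\tau)}}{W(0,0)}.$$
Summing over $\tau$ gives $W(0,0)=Z$, so the distribution is correct.

The numbers $\langle m\rangle$ and the table take time $O(k^2)$. In each step, one coin chooses between the two terms of (1), that is, between a central and an outer element. We then draw the rank $r\ge0$ of the new element among the unused elements of its kind. It has probability $q^r/\langle k-a\rangle$ in the central case and is uniform in the outer case. The first $m$ ranks have total weight $\langle m\rangle$ or $m$ respectively, so repeatedly halving the range draws $r$ with $O(\log n)$ coins. One pass through the sorted list of used elements finds the element and inserts it, in time $O(k)$. The total is $O(k^2+k\log n)$. $\square$

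## B Proofs for Section 3.2

### B.1 Proof of Theorem 3

*Proof.* Fix $j$. We generate a list with $k-j$ central and $j$ outer entries from the top down. Suppose $u$ central and $v$ outer entries remain to be placed. Make the next entry central with probability $\langle u\rangle/\langle u+v\rangle$, and outer with the complementary probability $q^u\langle v\rangle/\langle u+v\rangle$. Choose the element within its kind as in A.2.

If the current type is $(a,b)$, then $k-a=u+j$. So a given element of cost $c$ is chosen with probability
$$\frac{q^{c}\,\langle u\rangle}{\langle u+v\rangle\,\langle u+j\rangle}\quad\text{if central},\qquad\frac{q^{c-j-2pb}\,\langle v\rangle}{\langle u+v\rangle\,(n-k-b)}\quad\text{if outer}.$$
Over all steps, $u+v$ runs through $k,\dots,1$. Over the central steps, $u$ runs through $k-j,\dots,1$. Over the outer steps, $v$ runs through $j,\dots,1$ and $b$ through $0,\dots,j-1$. By Lemma 1, a list $\tau$ with $j$ outer entries is generated with probability
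$$\frac{q^{K^{(p)}(\tau)-j^2-pj(j-1)}}{\prod_{b=0}^{j-1}(n-k-b)}\cdot\frac{\langle k-j\rangle!\,\langle j\rangle!}{\langle k\rangle!}\cdot\frac{\langle j\rangle!}{\langle k\rangle!}=\frac{q^{K^{(p)}(\tau)}}{w_j}.$$
If we first draw $j$ with probability proportional to $w_j$, every list $\tau$ therefore has probability $q^{K^{(p)}(\tau)}/\sum_iw_i$. This proves correctness and the formula for $Z$.

Running products give all the $w_j$, and the draw of $j$, in time $O(k)$. Store the used elements in a binary trie of depth $\lceil\log_2n\rceil$. Create its nodes only when needed, and record at each node the number of used elements below it. Finding the unused element of a given rank and inserting it then takes time $O(\log n)$. Hence so does each of the $k$ steps. $\square$

## C Proofs for Section 3.3

### C.1 Proof of Theorem 4

*Proof.* Write $\Pi=\mathcal M^{(p)}_{\beta,k,n}$ and $\varepsilon=k/(n-k)$. Let $A$ be the set of lists with no central entry, which is nonempty since $n\ge2k$. Each such list has $k^2$ inversions, so
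$$\Pi(A)\le n^kq^{k^2}\,\Pi(I_k)\le\Pi(I_k).$$
As $I_k\notin A$, it follows that $\Pi(A)\le1/2$.

Started in $A$, the chain is in $A$ after $t$ steps with probability at least $1-t\varepsilon$. Its total variation distance from $\Pi$ is then at least $1/2-t\varepsilon$, which gives $t_{\rm tv}\ge1/(4\varepsilon)$.

For a reversible chain, the variational formula for the spectral gap [9, Chapter 13] states that
$$1-\lambda_2=\min_{f\text{ nonconstant}}\frac{\frac12\sum_{\sigma,\tau}\Pi(\sigma)\,\mathcal C(\sigma,\tau)\,(f(\sigma)-f(\tau))^2}{\operatorname{Var}_\Pi f}.$$
Taking $f$ to be the indicator of $A$ gives
$$1-\lambda_2\le\frac{\varepsilon\,\Pi(A)}{\Pi(A)(1-\Pi(A))}\le2\varepsilon.\qquad\square$$
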